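# Multilabel reductions: consistency from one coin toss

Claude

*Autonomous unpublished manuscript*

## Abstract

Multilabel learning is often reduced to binary or multiclass learning. Menon, Rawat, Reddi and Kumar identified the risks of five such reductions, and showed that each is consistent for *precision@k* or for *recall@k*, but not for both. We give a short, self-contained proof. Pick a label uniformly at random, and toss a coin whose bias is that label's relevance. The binary reductions predict the coin, the multiclass reductions predict the label given heads, and both performance measures are multiples of the top-$k$ accuracy given heads. Consistency of the multiclass reductions is then immediate, and that of the binary reductions takes one application of Cauchy–Schwarz. The argument also corrects the published regret bound for recall, and gives the best possible constant.

## 1 Introduction

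In multilabel classification, several labels may be relevant to one instance, as when several documents answer one query. A learner typically scores the labels and returns the best $k$. It is common to train the scores with a binary or multiclass loss, and one would like to know which multilabel performance measure this optimises.

Wydmuch et al. [2018] showed that one-versus-all learning is consistent for precision@$k$, whereas training on one random relevant label is not. Menon et al. [2019] extended the analysis to the five reductions in Table 1. Their main result identifies the risk of each reduction (their Proposition 5) and establishes its consistency for one of the two measures (Propositions 9 and 10). They also show that no reduction can serve both (Corollaries 2 and 4).

| Reduction | Weight vector $w$ | Base loss | Consistent for |
|---|---|---|---|
| One-versus-all (OVA) | $y$ | binary | precision@$k$ |
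| Pick-all-labels (PAL) | $y$ | multiclass | precision@$k$ |
| Normalised OVA (OVA-N) | $y/\lvert y\rvert$ | binary | recall@$k$ |
| Normalised PAL (PAL-N) | $y/\lvert y\rvert$ | multiclass | recall@$k$ |
| Pick-one-label (POL) | $y/\lvert y\rvert$ | multiclass | recall@$k$ |

Table 1: The five reductions. Here $y$ is the label vector and $|y|$ is the number of relevant labels. The binary loss is assumed strongly proper, and the multiclass loss top-$k$ consistent.

Their proof, the only one of the whole result that we know, computes the conditional risk of each reduction and each measure separately. It then matches these risks and invokes surrogate regret bounds. We read all the risks off one random experiment instead. Our contributions are:

1. a single identity that yields all five risks and both measures (Proposition 2);
2. a proof of every consistency and inconsistency claim for these reductions, under the original hypotheses and using no earlier result on surrogate losses (Theorem 3);
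3. a sharp replacement for the inequalities in Proposition 10 of Menon et al., which are false as printed (§5.2).

The tools have precedents. Absorbing a measure's normaliser into the labels is familiar in ranking [Ravikumar et al., 2011, Buffoni et al., 2011, Calauzènes et al., 2013], and Schultheis and Babbar [2021] put OVA-N, PAL-N and recall in a common form. Replacing weights by rejection sampling is the device of Zadrozny et al. [2003]. Our Cauchy–Schwarz step is the plug-in argument of Cossock and Zhang [2008], combined with strong properness as in Agarwal [2014]. For the square loss, bounds of this kind appear in Ciliberto et al. [2016] and Nowak-Vila et al. [2019]. What we add is an arrangement of these tools that makes the intermediate results of the original proof unnecessary (§5.3).

## 2 Background and notation

All functions are measurable. Losses take values in $[0,\infty]$, with $0\cdot\infty=0$. Each base loss has some prediction whose loss is finite for all labels, so that infimal risks are finite.

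### 2.1 Multilabel classification

Let $(x,y)$ have distribution $\mathbb P$ on $\mathcal X\times\{0,1\}^L$, with $|y|\doteq\sum_i y_i\ge1$ almost surely. A *scorer* is a map $f\colon\mathcal X\to\mathbb R^L$. Fix $k\in[L]\doteq\{1,\dots,L\}$. Let $\mathrm{Top}_k(s)$ index the $k$ largest entries of $s$, with ties broken by any fixed rule. The two measures are

$$
\mathrm{Prec@}k(f)\doteq\mathbb E\sum_{i\in\mathrm{Top}_k(f(x))}\frac{y_i}{k},
\qquad
\mathrm{Rec@}k(f)\doteq\mathbb E\sum_{i\in\mathrm{Top}_k(f(x))}\frac{y_i}{|y|}.
$$

The *risk* of $f$ under a loss $\ell$ is its expected loss. Its *regret* $\mathrm{reg}(f;\ell)$ is its risk minus the infimum of the risk over all scorers. For a measure $U$ that is to be maximised, $\mathrm{reg}(f;U)\doteq\sup_gU(g)-U(f)$. A loss is *consistent* for $U$ if, for every distribution and every sequence of scorers,

$$
\mathrm{reg}(f_n;\ell)\to0\implies\mathrm{reg}(f_n;U)\to0 .
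$$

### 2.2 Multiclass and binary classification

For a distribution $\mathbb Q$ on $\mathcal X\times[L]$, write $\mathrm{reg}_{\mathbb Q}$ for regret under $\mathbb Q$. The top-$k$ loss is $\ell_{\text{top-}k}(i,s)\doteq[\![i\notin\mathrm{Top}_k(s)]\!]$. A multiclass loss $\ell_{\rm MC}$ is *top-$k$ consistent* if, for every $\mathbb Q$ and every sequence of scorers,

$$
\mathrm{reg}_{\mathbb Q}(f_n;\ell_{\rm MC})\to0\implies\mathrm{reg}_{\mathbb Q}(f_n;\ell_{\text{top-}k})\to0. \tag{1}
$$

For a binary loss $\ell_{\rm BC}$ on $\{0,1\}\times[0,1]$, put

$$
C(\eta,t)\doteq\eta\,\ell_{\rm BC}(1,t)+(1-\eta)\,\ell_{\rm BC}(0,t).
$$

Following the definition of Agarwal [2014], $\ell_{\rm BC}$ is *$\lambda$-strongly proper*, for $\lambda>0$, if

$$
C(\eta,t)\ge C(\eta,\eta)+\tfrac\lambda2(\eta-t)^2\qquad\text{for all }\eta,t\in[0,1]. \tag{2}
$$

As in Menon et al., scorers used with such a loss take values in $[0,1]^L$.

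## 3 One utility for precision and recall@$k$

From now on, the *weight vector* $w\in[0,1]^L$ is either $y$ or $y/|y|$. Put $p(x)\doteq\mathbb E[w\mid x]$ and

$$
U(f)\doteq\mathbb E\sum_{i\in\mathrm{Top}_k(f(x))}w_i
=\mathbb E\sum_{i\in\mathrm{Top}_k(f(x))}p_i(x). \tag{3}
$$

Then $U=k\cdot\mathrm{Prec@}k$ when $w=y$, and $U=\mathrm{Rec@}k$ when $w=y/|y|$. By (3), a scorer is optimal exactly when it almost surely selects $k$ largest entries of $p(x)$. The two choices of $w$ can demand different selections.

**Proposition 1.** *Let $L\ge3$ and $k<L$. There is a distribution under which every scorer $f$ satisfies*

$$
5k\cdot\mathrm{reg}(f;\mathrm{Prec@}k)+10\cdot\mathrm{reg}(f;\mathrm{Rec@}k)\ge1 .
$$

The distribution extends the three-label example of Menon et al., which follows Wydmuch et al. The excluded cases have no conflict. If $k=L$, every scorer is optimal. If $L=2$, the difference $w_1-w_2$ is the same for both choices of $w$.

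## 4 Five reductions from one experiment

We first express the reductions in terms of $w$, and then identify their risks together.

### 4.1 The reductions: loss functions

For a score vector $s$, define

$$
\ell_{\rm B}(y,s)\doteq\sum_{i\in[L]}C(w_i,s_i),
\qquad
\ell_{\rm M}(y,s)\doteq\sum_{i\in[L]}w_i\,\ell_{\rm MC}(i,s),
$$

and let $R_{\rm B}$ and $R_{\rm M}$ be the corresponding risks. With $w=y$, these are the OVA and PAL losses. With $w=y/|y|$, they are the OVA-N and PAL-N losses.

POL draws a label $i$ with probability $y_i/|y|$ and pays $\ell_{\rm MC}(i,s)$. Its risk averages over this draw, and so equals that of PAL-N.

### 4.2 The reductions: population risks

Consider the following experiment.

> Draw $(x,y)\sim\mathbb P$. Independently, draw a uniform label $z\in[L]$. Then toss a coin $b\in\{0,1\}$ that shows $1$ with probability $w_z$.

Let $c\doteq L\cdot\Pr(b=1)=\mathbb E\sum_iw_i$, so that $1\le c\le L$. Let $\mathbb Q$ be the law of $(x,z)$ given $b=1$. Neither $c$ nor $\mathbb Q$ depends on the scorer or on the base loss.

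**Proposition 2.** *For every scorer $f$,*

$$
\begin{aligned}
R_{\rm B}(f)&=L\cdot\mathbb E\,\ell_{\rm BC}(b,f_z(x)),\\
R_{\rm M}(f)&=c\cdot\mathbb E_{\mathbb Q}\,\ell_{\rm MC}(z,f(x)),\\
U(f)&=c-c\cdot\mathbb E_{\mathbb Q}\,\ell_{\text{top-}k}(z,f(x)).
\end{aligned}
$$

In particular, the multiclass reduction and its target measure are two ordinary multiclass criteria under the *same* distribution.

To recover the formulas in Proposition 5 of Menon et al., note that both losses are affine in $w$. Conditioning on $x$ thus replaces $w$ by $p(x)$. With $N(x)\doteq\sum_ip_i(x)\ge 1$, this gives

$$
R_{\rm B}(f)=\sum_i\mathbb E\,C(p_i(x),f_i(x)),
\qquad
R_{\rm M}(f)=\mathbb E\Big[N(x)\sum_i\frac{p_i(x)}{N(x)}\,\ell_{\rm MC}(i,f(x))\Big]. \tag{4}
$$

For $w=y$, we have $p_i(x)=\mathbb P(y_i=1\mid x)$. For $w=y/|y|$, we have $N=1$ and

$$
p_i(x)=\mathbb P(y_i=1\mid x)\cdot\mathbb E\big[\,|y|^{-1}\mid x,\,y_i=1\big],
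$$

which is their transformed probability $\mathbb P(y_i'=1\mid x)$. For strictly proper base losses, whose unique optimal prediction is the true label distribution, (4) also displays the optimal scorers $p$ and $p/N$.

## 5 Consistency of the reductions

We now state the main result, and then compare it with the original statement and proof.

### 5.1 The reductions: regret and consistency

Put $m\doteq\min(k,L-k)$. For $u\colon\mathcal X\to\mathbb R^L$, write $\|u\|^2\doteq\mathbb E\sum_iu_i(x)^2$.

**Theorem 3.**

*(a) If $\ell_{\rm MC}$ is top-$k$ consistent, then $\ell_{\rm M}$ is consistent for $U$. That is, PAL is consistent for precision@$k$, and PAL-N and POL are consistent for recall@$k$.*

*(b) If $\ell_{\rm BC}$ is $\lambda$-strongly proper, then every $f\colon\mathcal X\to[0,1]^L$ satisfies*

$$
\mathrm{reg}(f;U)\le\sqrt{2m}\,\|p-f\|\le2\sqrt{\frac m\lambda\,\mathrm{reg}(f;\ell_{\rm B})}. \tag{5}
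$$

*Hence OVA is consistent for precision@$k$, and OVA-N is consistent for recall@$k$.*

*(c) If $L\ge3$ and $k<L$, no loss is consistent for both measures. In particular, each reduction in (a) and (b) is inconsistent for the other measure.*

### 5.2 The recall bound: correction and sharpness

For $w=y/|y|$, Proposition 10 of Menon et al. reads

$$
\mathrm{reg}(f;\mathrm{Rec@}k)\le2\,\mathbb E\max_i|p_i(x)-f_i(x)|\le\sqrt{2/\lambda}\cdot\mathrm{reg}(f;\ell_{\rm B}). \tag{6}
$$

The consistency of OVA-N, which they deduce from (6), holds by Theorem 3(b). The inequalities themselves need correction.

**Proposition 4.** *Both inequalities in (6) can fail. For every $k<L$, the constant $2\sqrt{m/\lambda}$ in (5) cannot be lowered for the square loss.*

The proof of Theorem 3(b) also gives a correct version with the maximum norm as its middle term:

$$
\mathrm{reg}(f;U)\le2m\,\mathbb E\max_i|p_i(x)-f_i(x)|\le2m\sqrt{\tfrac2\lambda\,\mathrm{reg}(f;\ell_{\rm B})}. \tag{7}
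$$

The final bound in (5) improves on that in (7) by a factor of $\sqrt{2m}$.

### 5.3 Comparison and further consequences

**Multiclass reductions.** Menon et al. derive conditional formulas for the two measures (their Lemmas 1 and 3) and for each risk (Proposition 5), and relate them (Corollary 8). They then treat precision and recall in turn. For precision, they reweight the density of $x$ by $N(x)$, and the resulting distribution is our $\mathbb Q$. Obtaining $\mathbb Q$ by conditioning on a coin removes the preceding stages and the case distinction. The proof of (a) uses no label marginals, no $N(x)$, no densities and no optimal scorers.

Their written proof also assumes, for convenience, a distribution-free regret bound for $\ell_{\rm MC}$. Such bounds can be obtained from calibration theory [Calauzènes et al., 2013, Yang and Koyejo, 2020]. The definition (1) is all that we need.

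**Binary reductions.** The original proof identifies the optimal scorer and adapts Theorem 2 of Wydmuch et al. It then appeals to Theorem 13 of Agarwal, and passes through the maximum norm with two uses of Jensen's inequality. Unnormalised OVA is covered by citation. We compare $f$ with an arbitrary competitor, in the norm that (2) already controls, and so handle OVA and OVA-N together.

**Restricted scorers and a converse.** Proposition 2 holds for each scorer separately. Part (a) therefore remains true when all regrets, including those in (1), are taken within one fixed class of scorers with finite infimal risk. The converse of (a) holds as well, since for one-hot $y$ its conclusion is exactly (1).

## 6 Conclusion and future work

The five reductions are two prediction problems about one random triple $(x,z,b)$, with two choices of bias for the coin. Their consistency follows from one averaging identity and Cauchy–Schwarz. The argument relies on the measure being a sum of weights over the selected labels. It would be interesting to find a similarly short treatment of measures that couple those labels, such as average precision.

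## A Proofs

The first three proofs establish the main result. The fourth is needed only for the correction and sharpness claims in §5.2.

*Proof of Proposition 1.* Independently of $x$, let $y=(1,\dots,1,0)$ with probability $3/5$, and $y=(0,\dots,0,1)$ otherwise. Put $q\doteq\mathbb P(L\in\mathrm{Top}_k(f(x)))$. Since $1\le k<L$, constant scorers can achieve both $q=0$ and $q=1$.

For $w=y$, we have $p=(\frac35,\dots,\frac35,\frac25)$. So (3) gives $k\cdot\mathrm{reg}(f;\mathrm{Prec@}k)=q/5$.

For $w=y/|y|$, we have $p=(a,\dots,a,\frac25)$ with $a=\frac3{5(L-1)}\le\frac3{10}$. So (3) gives $\mathrm{reg}(f;\mathrm{Rec@}k)=(1-q)(\frac25-a)\ge(1-q)/10$.

Multiply these by $5$ and $10$ respectively, and add. $\square$

*Proof of Proposition 2.* For any function $h\ge0$, averaging over $z$ and $b$ gives

$$
L\cdot\mathbb E\,h(x,z,b)=\mathbb E\sum_i\big\{w_i\,h(x,i,1)+(1-w_i)\,h(x,i,0)\big\}.
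$$

The choice $h=\ell_{\rm BC}(b,f_z(x))$ gives the first identity. The choice $h=b\cdot\phi(x,z)$ gives

$$
c\cdot\mathbb E_{\mathbb Q}\,\phi(x,z)=\mathbb E\sum_iw_i\,\phi(x,i).
$$

Take $\phi(x,i)=\ell_{\rm MC}(i,f(x))$ for the second identity, and $\phi(x,i)=1-\ell_{\text{top-}k}(i,f(x))$ for the third. $\square$

*Proof of Theorem 3.* **(a)** By Proposition 2,

$$
\mathrm{reg}(f;\ell_{\rm M})=c\cdot\mathrm{reg}_{\mathbb Q}(f;\ell_{\rm MC}),
\qquad
\mathrm{reg}(f;U)=c\cdot\mathrm{reg}_{\mathbb Q}(f;\ell_{\text{top-}k}).
$$

The claim is therefore (1) for the distribution $\mathbb Q$.

**(b)** Let $g$ be any scorer. Let $v(x)$ be the indicator vector of $\mathrm{Top}_k(g(x))$ minus that of $\mathrm{Top}_k(f(x))$. The symmetric difference of two $k$-subsets of $[L]$ has at most $2m$ elements, so $\|v\|^2\le2m$. Also $\langle v(x),f(x)\rangle\le0$, by the definition of $\mathrm{Top}_k$. By (3) and Cauchy–Schwarz,

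$$
U(g)-U(f)=\mathbb E\langle v,p\rangle\le\mathbb E\langle v,p-f\rangle\le\sqrt{2m}\,\|p-f\|.
$$

Taking the supremum over $g$ gives the first inequality of (5). The second follows because (4) and (2) give

$$
R_{\rm B}(f)\ge R_{\rm B}(p)+\tfrac\lambda2\|p-f\|^2\ge\inf R_{\rm B}+\tfrac\lambda2\|p-f\|^2 .
$$

For the variant (7), use instead $\langle v,p-f\rangle\le2m\max_i|p_i-f_i|$ and $\mathbb E\max_i|p_i-f_i|\le\|p-f\|$.

**(c)** Under the distribution of Proposition 1, take scorers whose risks tend to the infimum. Their precision and recall regrets cannot both tend to zero. $\square$

*Proof of Proposition 4.* Take $\ell_{\rm BC}(b,t)=(b-t)^2$. Then (2) is an equality with $\lambda=2$, so $\mathrm{reg}(f;\ell_{\rm B})=\|p-f\|^2$.

Choose disjoint sets $A,B,D\subseteq[L]$ of sizes $m$, $m$ and $k-m$. Independently of $x$, let $y$ have a single relevant label, uniform on $A\cup D$. For both choices of $w$, the vector $p$ equals $1/k$ on $A\cup D$ and $0$ elsewhere. For $0<\varepsilon<\frac1{2k}$, define the constant scorer

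$$
f_i=\begin{cases}
\frac1{2k}-\varepsilon,& i\in A,\\
\frac1{2k}+\varepsilon,& i\in B,\\
p_i,&\text{otherwise.}
\end{cases}
$$

It selects $B\cup D$ under every tie-breaking rule, so $\mathrm{reg}(f;U)=m/k$. With $\delta\doteq\frac1{2k}+\varepsilon$, we have $\max_i|p_i-f_i|=\delta$ and $\mathrm{reg}(f;\ell_{\rm B})=2m\delta^2$.

The right side of (5) is thus $2m\delta$, which tends to $m/k$ as $\varepsilon\to0$. This proves sharpness. For $L=4$ and $k=2$, the three terms of (6) tend to $1$, $\frac12$ and $\frac14$. Both of its inequalities therefore fail for small $\varepsilon$. $\square$
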